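# Activation Sparsity of Memorizing ReLU Networks: An Exact Law from Half-Space Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many neurons of a ReLU network must fire per input when the network interpolates $n$ noisy labels and its width is unrestricted. For two-layer networks and any input density on $\mathbb R^d$, $d\ge2$, the answer is $(1+o(1))\,n/(d+1)$ times the expected half-space depth of an input. Moreover, the histogram of activation rates of every nearly optimal network converges to the distribution of the depth. This gives an exact meaning to the depth-quantile curve and the concentration index, which were proposed as proxies for data shatterability below the edge of stability. On the sphere, where the depth vanishes, we construct interpolants that are sparse, flat and of asymptotically minimal width at once. With $L$ hidden layers and a regular density, the optimal number of firing neurons has order $n^{1/(1+d(L-1))}$.

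## 1 Introduction

How many neurons have to fire on a typical input once a network has memorized its training labels? The total number of neurons needed hardly depends on where the inputs lie: about $4n/d$ suffice for any $n$ points in general position (Bubeck et al., 2020). The number that *fire* behaves differently. On a circle, one firing neuron per input is enough. On a disc, we show that about $n/24$ are needed, however wide the two-layer network is.

The question arises from the work of Liang et al. (2025b) on generalization below the edge of stability. They plot the activation rates of trained neurons and find that the histogram changes with the input geometry. Separately, they introduce the curve $\Psi(T)=\mathbb P(\mathrm{depth}(X)\ge T)$ and propose the reciprocal $\mathsf S_{\mathrm{DQ}}$ of its area as an index of shatterability. None of their bounds is expressed through this area, and they treat the index as a heuristic for anisotropic data. Is there a quantity that the area measures exactly?

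**Contributions.** We show that the two objects coincide: *the depth-quantile curve is the activation profile of the sparsest memorizing network, and its area gives the number of neurons that fire.*

- **An Exact Law for Two-Layer Networks.** On every dataset, the sum of the depths determines the optimal number of firing neurons up to a factor $d+1$ (Theorem 3.1). For every density with $d\ge2$, the optimum is asymptotically $n/((d+1)\mathsf S_{\mathrm{DQ}})$, and near-optimality forces the whole histogram (Theorem 3.3). On mixtures of independent $m$-dimensional balls, $m$ replaces $d$ (Corollary 3.4).
- **Flat Interpolation at Minimal Width.** Liang et al. (2025b) interpolate spherical data with $n$ neurons and sharpness $1+O(1/n)$. For uniform inputs and $d\ge3$, we obtain sharpness $1+\tilde O(1/n)$ with $(1+o(1))n/(d+1)$ neurons, which is optimal (Theorem 3.5).
- **A Hierarchy in the Number of Layers.** We find the optimal order for every fixed number of hidden layers (Theorem 3.6).

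**Technical novelty.** The lower bound counts parameters on all depth regions simultaneously. Matching it requires almost every neuron to fit $d+1$ labels while firing on barely more inputs than the depth of those points allows. We meet both requirements with small groups of crossing neurons that cancel outside a thin wedge. A hypergraph matching then divides almost all of the sample among such groups, each aligned with a depth-minimizing half-space.

**Related work.** Rarely firing neurons at stable minima were identified by Liang et al. (2025a) and related to depth by Liang et al. (2025b). Our lower bound starts from the latter's observation that a neuron cutting a deep region fires often. Liang et al. (2026) treat convolutional networks. The low-depth region is the wet part of convex geometry (Bárány and Larman, 1988; Nagy et al., 2019), which Yang and Shi (2026) use to study weighted ReLU approximation.

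The memorization literature mostly counts neurons or parameters (Baum, 1988; Yun et al., 2019; Bubeck et al., 2020; Vardi et al., 2022; Dirksen et al., 2023; Yang and Yang, 2026). We borrow three ideas from it: triangular systems (Zhang et al., 2017), isolating inputs in thin slabs (Baum, 1988; Bubeck et al., 2020), and perturbing a network that vanishes on the data and has a surjective Jacobian (Madden and Thrampoulidis, 2023). The last two cost a constant factor in those papers. Bubeck et al. (2021) use sparsely firing cap neurons on high-dimensional spheres.

The number of firing gates is known as energy complexity for threshold circuits (Uchizawa et al., 2006). Activation sparsity has been observed in trained models (Li et al., 2023) and linked to flatness (Peng et al., 2026). Routing is known to make memorization cheaper (Jelassi et al., 2025). We know of no earlier result that determines the optimal sparsity from the input distribution.

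**Scope of analysis.** We study what interpolating networks can and must do, and do not track gradient descent. Theorem 3.1 and Proposition 3.2 hold for all $n$ and $d$. The other results fix the distribution and let $n\to\infty$.

## 2 Preliminaries and Notations

**Networks and activity.** Let $\phi(z)=\max\{z,0\}$ and
$$f_\theta(x)=\sum_{k=1}^K v_k\,\phi(w_k^\top x-b_k)+\beta ,$$
with $K$ arbitrary. The inputs $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ are distinct. Neuron $k$ *fires* at $x$ if $w_k^\top x>b_k$. Its *activation rate* $p_k$ is the fraction of inputs at which it fires. The *activation profile* and the *activity* are
$$N_\theta(T)=\#\{k:p_k\ge T\},\qquad \mathsf A(\theta)=\sum_kp_k=\int_0^1N_\theta(T)\,dT .$$
Thus $\mathsf A(\theta)$ is the average number of neurons that fire per input. Given labels $y\in\mathbb R^n$, let $\mathsf A^\star$ be the least activity of an *interpolant*, that is, a network with $f_\theta(x_i)=y_i$ for all $i$.

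**Noisy labels.** Labels are *noisy* if, given the inputs, $y$ has a density on $\mathbb R^n$. Any target function plus Gaussian noise qualifies. Almost surely, noisy labels have the following property (Lemma A.1):
$$\text{for every }K,\text{ a network of width }K\text{ fits at most }(d+1)K+1\text{ of the labels.}\tag{1}$$

**Half-space depth.** The depth of $x$ under a distribution $\mathcal P$ (Tukey, 1975) is
$$\mathrm{depth}(x,\mathcal P)=\inf_{\|u\|=1}\mathbb P_{X\sim\mathcal P}\big(u^\top(X-x)\ge0\big).$$
It is at most $1/2$ when $\mathcal P$ has no atoms. Following Liang et al. (2025b), put
$$\Psi_{\mathcal P}(T)=\mathbb P\big(\mathrm{depth}(X,\mathcal P)\ge T\big),\qquad \frac1{\mathsf S_{\mathrm{DQ}}(\mathcal P)}=\int_0^{1/2}\Psi_{\mathcal P}(T)\,dT=\mathbb E\,\mathrm{depth}(X,\mathcal P).$$
Let $T_i$ be the depth of $x_i$ under the empirical distribution, and let $\Psi_{\mathcal X}(T)=\frac1n\#\{i:T_i\ge T\}$.

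For i.i.d. inputs, let $\Delta_n$ be the largest difference between the empirical and population masses of a half-space. The Vapnik–Chervonenkis theorem gives $\Delta_n\to0$ almost surely. Since $|T_i-\mathrm{depth}(x_i,\mathcal P)|\le\Delta_n$, the Glivenko–Cantelli theorem then gives
$$\int_0^1|\Psi_{\mathcal X}-\Psi_{\mathcal P}|\,dT\to0\quad\text{almost surely.}\tag{2}$$
We write w.h.p. for "with probability tending to one". Constants $c,C>0$ may change between lines and never depend on $n$.

## 3 Half-Space Depth and the Activity of Memorization

If neuron $k$ fires at $x_i$, then it fires on a closed half-space whose boundary passes through $x_i$. Hence $p_k\ge T_i$. It follows that
$$\text{on }\{x_i:T_i\ge T\},\quad f_\theta\text{ agrees with a network of width }N_\theta(T).\tag{3}$$
Up to a factor $d+1$, this is the only obstruction to sparsity.

**Theorem 3.1 (Arbitrary datasets).** *Let the inputs be distinct.*

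*(a) Every $y\in\mathbb R^n$ has an interpolant with $\beta=0$ and $n$ neurons whose activation rates are exactly $T_1,\dots,T_n$.*

*(b) For noisy labels, almost surely every interpolant satisfies $(d+1)N_\theta(T)\ge n\Psi_{\mathcal X}(T)-1$ for all $T$. Consequently*
$$\frac{1}{d+1}\Big(\sum_{i=1}^nT_i-1\Big)\le\mathsf A^\star\le\sum_{i=1}^nT_i .$$

*Proof.* (a) Choose a direction $u_i$ attaining $T_i$. A small change of $u_i$ brings no new input into $\{x:u_i^\top(x-x_i)\ge0\}$, so it still attains $T_i$. We may therefore assume that $x_i$ is the only input on the boundary. Any other input $x_l$ in this half-space has $T_l<T_i$, because the parallel half-space through $x_l$ omits $x_i$.

Take $b_i$ slightly below $u_i^\top x_i$. The neuron $\phi(u_i^\top x-b_i)$ has rate $T_i$. With the inputs sorted by depth, the matrix $(\phi(u_i^\top x_l-b_i))_{l,i}$ is triangular with positive diagonal, so we can solve for the output weights.

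(b) Combine (1) and (3), and integrate over $T\in[0,1]$. ∎

The upper bound is essentially attained on the sphere. There $\sum_iT_i=1$, while distinct labels force all inputs but one to fire a neuron. The lower bound survives, up to a logarithm, if only signs must be fitted.

**Proposition 3.2 (Random signs).** *Let the $y_i$ be independent uniform signs. With probability at least $1-1/n$, every network with $y_if_\theta(x_i)>0$ for all $i$ satisfies*
$$\mathsf A(\theta)\ge\frac1{2(d+1)}\Big(\frac{\sum_iT_i}{\log_2(n+1)}-3\Big).$$

The proof is in Appendix A.

### 3.1 An Exact Law for Every Density

Our main result removes the factor $d+1$ between the two bounds. It needs no symmetry, smoothness or tail assumption.

**Theorem 3.3 (Activation law).** *Let $d\ge2$, let the inputs be i.i.d. from a distribution $\mathcal P$ with a Lebesgue density, and let the labels be noisy. Then*
$$\frac{\mathsf A^\star}{n}\longrightarrow\frac{1}{(d+1)\,\mathsf S_{\mathrm{DQ}}(\mathcal P)}\quad\text{in probability.}\tag{4}$$
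*The upper bound in (4) holds simultaneously for all $y\in\mathbb R^n$. Moreover, there are random variables $\epsilon_n\to0$ in probability such that every interpolant of the noisy labels satisfies*
$$\int_0^1\Big|\frac{d+1}{n}N_\theta(T)-\Psi_{\mathcal P}(T)\Big|\,dT\le\frac{d+1}{n}\big(\mathsf A(\theta)-\mathsf A^\star\big)+\epsilon_n .\tag{5}$$

In particular, all interpolants with activity $\mathsf A^\star+o(n)$ have the same limiting profile $\Psi_{\mathcal P}$.

**Sketch proof of Theorem 3.3.** Appendix B constructs a block of $2q+3$ neurons that fits arbitrary labels on $2q(d+1)-2$ points and vanishes outside a wedge. The points must be close to an affine copy of a fixed configuration. We flatten the copy until its wedge has mass $o(1/n)$, and align it with a half-space that nearly attains the local depth. The sample still contains many such copies, and Appendix C selects disjoint ones that cover almost all inputs. Each covered input then costs about $1/(d+1)$ of a neuron whose rate is its depth. The full proof is in Appendix D.

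### 3.2 Adaptation to Intrinsic Dimension

**Corollary 3.4 (Mixtures of low-dimensional balls).** *Let $V_1,\dots,V_J\subset\mathbb R^d$ be linear subspaces of dimension $m\ge2$ whose sum is direct. Let $\mathcal P=\sum_r\pi_r\mathcal P_r$, where $\pi_r>0$ and $\mathcal P_r$ is uniform on the unit ball of $V_r$. For i.i.d. inputs and noisy labels,*
$$\frac{\mathsf A^\star}{n}\longrightarrow\frac1{(m+1)\,\mathsf S_{\mathrm{DQ}}(\mathcal P)}=\frac{\sum_r\pi_r^2}{(m+1)\,2^{m+1}}\quad\text{in probability.}$$

The index thus remains exact on these anisotropic distributions, and the ambient dimension drops out. Memorization is most expensive when there are few components of low dimension. The proof is in Appendix D.

### 3.3 Sparse Interpolation Below the Edge of Stability

Let $\mathcal L(\theta)=\frac1{2n}\sum_i(f_\theta(x_i)-y_i)^2$. A network is below the edge of stability for step size $\eta$ if $\lambda_{\max}(\nabla^2\mathcal L)\le2/\eta$. At an interpolant with no input on an activation boundary,
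$$\nabla^2\mathcal L=\frac1n\sum_i\nabla_\theta f_\theta(x_i)\nabla_\theta f_\theta(x_i)^\top .\tag{6}$$
In the normalization $|v_k|=1$, the activity is the trace of the block of (6) belonging to the hidden biases. In the same normalization, for noisy labels,
$$\lambda_{\max}(\nabla^2\mathcal L)\ge\Big\|\frac1n\sum_i\nabla_\theta f_\theta(x_i)\Big\|^2\ge1+\sum_kp_k^2\ge1+\frac{\sum_iT_i^2-1}{d+1}.$$
The last step integrates Theorem 3.1(b) against $2T\,dT$. Such interpolants can stay stable as $n$ grows only if the population depth vanishes almost surely, as it does on the sphere. There, stability turns out to cost asymptotically no width.

**Theorem 3.5 (Flat interpolation at minimal width).** *Let $d\ge3$ and $D,\varepsilon>0$, and let the inputs be i.i.d. uniform on $\mathbb S^{d-1}$. W.h.p., every $y\in[-D,D]^n$ has an interpolant at which $\mathcal L$ is twice differentiable, each input fires $O(\log n)$ neurons, and*
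$$K\le(1+\varepsilon)\frac n{d+1},\qquad\lambda_{\max}(\nabla^2\mathcal L)\le1+\frac{(\log n)^5}{n}.$$

Both leading terms are optimal. Noisy labels require $K\ge(n-1)/(d+1)$ by (1), and the output bias alone gives $\lambda_{\max}\ge1$. For large $n$, these networks are stable at any fixed $\eta<2$. The proof, in Appendix E, places the blocks in caps that hold $O(\log n)$ inputs.

### 3.4 Deep Networks

Consider fully connected ReLU networks with $L$ hidden layers of arbitrary widths and an affine output. Their activity is the average, over the inputs, of the number of hidden neurons with positive pre-activation. Let $\mathsf A_L^\star$ be its minimum over interpolants.

**Theorem 3.6 (Layer hierarchy).** *Fix $d,L\ge1$. Suppose that $\mathcal P$ has bounded support and a bounded density that is bounded away from zero on some ball. For i.i.d. inputs and noisy labels, w.h.p.*
$$c\,n^{\frac1{1+d(L-1)}}\le\mathsf A_L^\star\le C\,n^{\frac1{1+d(L-1)}},$$
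*where $c$ and $C$ depend only on $\mathcal P$ and $L$.*

**Sketch proof of Theorem 3.6.** A linear region of the earlier layers is convex, so it has a deep core of its own. If the activity is $s$, only $O(s)$ neurons of the next layer reach this core, and they divide it into $O(s^d)$ cells. The last hidden layer fits $O(s)$ labels in a core. This gives $n\lesssim s^{1+d(L-1)}$, and routing through nested grids attains the bound. The full proof is in Appendix F.

## 4 Examples

For a rotation-invariant distribution, $\mathrm{depth}(x,\mathcal P)=\mathbb P(X_1\ge\|x\|)$, where $X_1$ is the first coordinate. Hence $1/\mathsf S_{\mathrm{DQ}}=\mathbb P(\|X'\|\le X_1)$ for independent $X,X'\sim\mathcal P$.

**Uniform ball.** The duplication formula gives
$$\frac1{\mathsf S_{\mathrm{DQ}}}=\mathbb E\,\phi(X_1)^d=\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac d2+1)}{2\sqrt\pi\,\Gamma(d+1)}=2^{-d-1}.\tag{7}$$
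So $\mathsf A^\star\sim n/24$ on the disc and $\mathsf A^\star\sim n/64$ on the three-dimensional ball. On the disc, a second hidden layer lowers the order to $n^{1/3}$, and a third to $n^{1/5}$.

**Beta-radial family.** For the distributions of Liang et al. (2025b) with $\mathbb P(\|X\|>r)=(1-r)^\alpha$, and $d\ge2$,
$$\frac{\mathsf A^\star}n\to\frac{\mathbb E\big[1-(1-\phi(X_1))^\alpha\big]}{d+1}.$$
As $\alpha\to0$, dominated convergence shows that the numerator is asymptotic to $\alpha\,\mathbb E[-\log(1-\phi(U_1))]$, with $U$ uniform on the sphere. The cost of memorization therefore vanishes linearly in $\alpha$ as the mass moves to the boundary.

## 5 Discussion and Further Questions

For inputs with a density, half-space depth prices memorization point by point. A noisy label at depth $T$ costs $1/(d+1)$ of a neuron that fires at rate $T$. Adding these costs produces the area under the depth-quantile curve.

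**Limitations.** Theorem 3.3 gives no rate of convergence, and its construction uses large weights. For random signs we prove only the lower bound of Proposition 3.2, which is a logarithmic factor below the upper bound of Theorem 3.1(a). We do not claim that training finds the sparsest interpolant.

**Further Questions.** By (5), any training method that nearly minimizes activity must reproduce $\Psi_{\mathcal P}$. Does gradient descent with a large step size come close? Does (4) persist when $d$ grows with $n$? For deep networks, is there an exact constant, and which functional of $\mathcal P$ replaces the expected depth?

## Appendix A: Counting Labels

**Lemma A.1.** *The label vectors that violate (1) lie in a finite union of proper subspaces of $\mathbb R^n$.*

*Proof.* Fix $I\subset[n]$, a width $K$, and the sets $S_k\subset I$ on which the neurons fire. The outputs on $I$ lie in the space
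$$\Big\{\Big(\beta+\sum_k\ell_k(x_i)\mathbf 1\{i\in S_k\}\Big)_{i\in I}:\ \beta\in\mathbb R,\ \ell_k\text{ affine}\Big\},\tag{8}$$
whose dimension is at most $(d+1)K+1$. There are finitely many choices of $(I,K,S_1,\dots,S_K)$ with $(d+1)K+1<|I|$. ∎

**Proof of Proposition 3.2.** Fix $I$. By Sauer's lemma, each $S_k$ has at most $(n+1)^{d+1}$ possible values, and each space (8) meets at most $(n+1)^{(d+1)K+1}$ open orthants. So some network of width at most $K$ fits the signs on $I$ with probability at most $(n+1)^{2(d+1)K+1}2^{-|I|}$. This is at most $(n+1)^{-2}$ when $2(d+1)K\le|I|/\log_2(n+1)-3$.

Take the largest such $K$, if one exists, for each of the at most $n$ nonempty sets $I=\{i:T_i\ge T\}$. By (3) and a union bound, with probability at least $1-1/n$,
$$2(d+1)N_\theta(T)\ge\frac{n\Psi_{\mathcal X}(T)}{\log_2(n+1)}-3\quad\text{for all }T.$$
Integrate over $[0,1]$. ∎

## Appendix B: A Block of Neurons Supported on a Wedge

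Write points of $\mathbb R^d$ as $\zeta=(z,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $\Sigma=[-1,1]$ if $d=2$, and $\Sigma=\mathbb S^{d-2}$ if $d\ge3$. Every nonempty relatively open subset of $\Sigma$ affinely spans $\mathbb R^{d-1}$.

**Lemma B.1.** *Let $d,q\ge2$ and $j=2q(d+1)-2$. There are constants $\gamma\in(0,1)$ and $C_0$, and points $\zeta_a^*=(z_a^*,t_a^*)\in\Sigma\times\mathbb R$, $a\in[j]$, with $\|z_a^*-z_b^*\|_\infty\ge3\gamma$ for $a\ne b$, such that the following holds. Whenever $\|\zeta_a-\zeta_a^*\|_\infty\le\gamma$ for all $a$, and $y\in\mathbb R^j$, there is a network*
$$G(z,t)=\sum_{i=0}^{2q+2}c_i\,\phi(t-\psi_i(z)),\qquad\psi_i\text{ affine},$$
*with these properties:*

1. *$G(\zeta_a)=y_a$ for all $a$, and no $\zeta_a$ lies on an activation boundary.*
2. *$|\psi_i(z)|\le C_0(1+\|z\|)$ and $0<|c_i|\le C_0(1+\|y\|_\infty)$.*
3. *$G=0$ outside the wedge $\mathbb W=\{(z,t):|t|\le C_0(1+\|z\|)\}$.*

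*Proof.* **Step 1: a reference network.** Let $\mathrm{saw}(t)$ be the continuous piecewise linear function with integer knots that equals $(-1)^i$ at $i=1,\dots,2q+1$ and vanishes outside $(0,2q+2)$. Then $\mathrm{saw}(t)=\sum_{i=0}^{2q+2}\sigma_i\phi(t-i)$, where every $\sigma_i\ne0$ and $\sigma_2=\sigma_4=\dots=\sigma_{2q}=-4$. Put $s=(1+z_1)/2$ and define moving knots
$$\kappa_i(s)=\begin{cases}i+2s,&i=2,4,\dots,2q-2,\\ 2q-(2q-2)s,&i=2q,\\ i,&\text{otherwise.}\end{cases}$$
Let $F=\sum_i\sigma_i\phi(t-\kappa_i(s))$ and $\ell_i^\circ=\sigma_i(t-\kappa_i(s))$. At $s=1$ the moving knots have been permuted cyclically, so $F=\mathrm{saw}(t)$ at both $s=0$ and $s=1$. Their sum does not depend on $s$, so $\sum_i\ell_i^\circ=0$. Thus $\ell^\circ$ belongs to
$$V=\Big\{(\ell_0,\dots,\ell_{2q+2}):\ell_i\text{ affine on }\mathbb R^d,\ \sum_i\ell_i=0\Big\},\qquad\dim V=(2q+2)(d+1).$$

For $e\in\{0,1\}$ and an integer $r$, the neurons that fire near $(s,t)=(e,r+\frac12)$ form the set $S_r^e=\{i:\kappa_i(e)\le r\}$. The corresponding affine pieces $F_r^e=\sum_{i\in S_r^e}\ell_i^\circ$ equal $(-1)^r(2r+1-2t)$ on $\{s=e\}$, for $1\le r\le2q$. Summing their slopes in $s$ gives
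$$\begin{aligned}F_r^0&=(-1)^r(2r+1-2t)+8\lfloor r/2\rfloor s,&&1\le r\le2q-1,\\ F_r^1&=(-1)^r(2r+1-2t)+8(q-\lfloor r/2\rfloor)(1-s),&&2\le r\le2q.\end{aligned}\tag{9}$$

**Step 2: the rank on the zero set.** Let $Z$ be the set of zeros of $F$ in $\Sigma\times\mathbb R$ that lie on no activation boundary. Each $\zeta\in Z$ defines a linear functional on $V$,
$$E_\zeta(\ell)=\sum_{i:\,t>\kappa_i(s)}\ell_i(\zeta).$$
We show that these functionals span a space of dimension at least $j$.

Let $\ell$ be in their common kernel, and put $G_r^e=\sum_{i\in S_r^e}\ell_i$. Fix $1\le r\le2q$ and $e\in\{0,1\}$. The hyperplane $\{F_r^e=0\}$ is a graph over $z$. Its points with $z\in\Sigma$ near $(2e-1,0,\dots,0)$ belong to $Z$ and span it affinely. Since $G_r^e$ vanishes at these points, $G_r^e=\mu_r^eF_r^e$ for some scalar $\mu_r^e$.

Now fix $2\le i\le2q-1$ and let $i'=\kappa_i(1)\le2q$. Then $\ell_i=G_i^0-G_{i-1}^0=G_{i'}^1-G_{i'-1}^1$. On the hyperplane $\{\ell_i^\circ=0\}$ we have $F_i^0=F_{i-1}^0$ and $F_{i'}^1=F_{i'-1}^1$. So, on this hyperplane,
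$$(\mu_i^0-\mu_{i-1}^0)F_{i-1}^0=(\mu_{i'}^1-\mu_{i'-1}^1)F_{i'-1}^1 .$$
By (9), the two functions restrict to it as follows, where $1\le m\le q-1$.

| $i$ | hyperplane | $F_{i-1}^0$ | $F_{i'-1}^1$ |
|---|---|---|---|
| $2m$ | $t=2m+2s$ | $1+(8m-4)s$ | $1+(8(q-m)-4)(1-s)$ |
| $2m+1$ | $t=2m+1$ | $-1+8ms$ | $-1+8(q-m)(1-s)$ |

In each row, the first function has its only zero at some $s<\frac12$ and the second at some $s>\frac12$. They are therefore linearly independent, and $\mu_i^0=\mu_{i-1}^0$.

It follows that $\ell$ is determined by the two affine functions $G_0^0,G_{2q+1}^0$ and the two scalars $\mu_1^0,\mu_{2q}^0$. The common kernel has dimension at most $2(d+1)+2$, so the rank is at least $j$. Choose $\zeta_1^*,\dots,\zeta_j^*\in Z$ whose functionals are independent.

**Step 3: perturbation.** For $(\zeta_a)$ near $(\zeta_a^*)$, the same formula defines a surjection $E=(E_{\zeta_a})_a:V\to\mathbb R^j$ with a uniformly bounded right inverse $E^+$. Also $E\ell^\circ\to0$ as $(\zeta_a)\to(\zeta_a^*)$. Put
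$$\Lambda=C(1+\|y\|_\infty),\qquad\ell=\ell^\circ+E^+\big(y/\Lambda-E\ell^\circ\big).$$
Taking $\gamma$ small and $C$ large makes $\ell$ as close to $\ell^\circ$ as we wish. Then $\ell_i=\sigma_i'(t-\psi_i(z))$, with coefficients close to those of $\ell_i^\circ$. Each $\zeta_a$ lies strictly on the same side of $\{t=\psi_i(z)\}$ as $\zeta_a^*$ does of $\{t=\kappa_i(s)\}$.

Set $c_i=\Lambda\sigma_i'$. Then $G(\zeta_a)=\Lambda(E\ell)_a=y_a$, and property 2 holds for a suitable $C_0$. Outside $\mathbb W$, either no neuron fires or all do, and $\sum_i\ell_i=0$. This gives property 3. Finally, move the $z_a^*$ slightly within $\Sigma$ to make them distinct, and decrease $\gamma$. ∎

## Appendix C: Dividing a Sample Among Blocks

We use the following form of the Frankl–Rödl–Pippenger theorem.

**Theorem C.1 (Kahn, 1996).** *For every $j\ge2$ and $\varepsilon>0$ there is $\vartheta>0$ with the following property. Give the edges of a finite $j$-uniform hypergraph nonnegative weights $\omega(e)$. Suppose that the edges containing any one vertex have total weight at most $1$, and those containing any two given vertices have total weight at most $\vartheta$. Then there are at least $(1-\varepsilon)\sum_e\omega(e)$ pairwise disjoint edges.*

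A *frame* is an affine bijection $\Gamma$ of $\mathbb R^d$. The next lemma turns one suitable random tuple into a near-partition of the sample.

**Lemma C.2.** *Fix $j\ge2$, $\varepsilon\in(0,\frac12)$ and a distribution $\mathcal P$. For each $n$, let $Y=(Y_1,\dots,Y_j)$ be a random tuple and $\Gamma$ a random frame, with $(Y,\Gamma)$ almost surely in a Borel set $\mathcal R_n$. Let $\mathcal G$ be an event of probability at least $1-\varepsilon$. Suppose that, for some sequence $\xi_n\to0$:*

*(i) $\mathbb P(\mathcal G,\,Y_a\in\cdot)\le\mathcal P$ for each $a$;*

*(ii) $\mathbb P(\mathcal G,\,(Y_a)_{a\in A}\in\cdot)\le\xi_n\,n^{|A|-1}\,\mathcal P^{\otimes A}$ whenever $A\subset[j]$ and $|A|\ge2$;*

*(iii) $\mathbb E\,\mathcal P(\Gamma\mathbb W)=o(1/n)$.*

*Then w.h.p. an i.i.d. sample of size $n$ from $\mathcal P$ contains at least $(1-2\varepsilon)n/j$ disjoint ordered $j$-tuples $x_e$, each with a frame $\Gamma_e$, such that $(x_e,\Gamma_e)\in\mathcal R_n$ and $\Gamma_e\mathbb W$ contains no input outside $x_e$.*

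*Proof.* Let $h$ be the density of $\mathbb P(\mathcal G,Y\in\cdot)$ with respect to $\mathcal P^{\otimes j}$. Give each ordered tuple $e$ of $j$ distinct indices the weight $\omega(e)=h(x_e)/(jn^{j-1})$. When $\omega(e)>0$, draw $\Gamma_e$ from the conditional law of $\Gamma$ given $\mathcal G$ and $Y=x_e$. Then $(x_e,\Gamma_e)\in\mathcal R_n$ almost surely. Define
$$D_i=\sum_{e\ni i}\omega(e),\qquad D_{il}=\sum_{e\ni i,l}\omega(e),\qquad Q=\sum_{|e\cap e'|\ge2}\omega(e)\omega(e').$$

For fixed $e$, at most $Cn^{j-r}$ tuples $e'$ share exactly $r\ge2$ indices with $e$. By (ii), each has conditional mean weight at most $\xi_nn^{r-j}$ given $x_e$. Since $\mathbb E\sum_e\omega(e)\le n$, we obtain $\mathbb EQ\le C\xi_nn=o(n)$.

By (i), the i.i.d. variables $\bar D_i=\mathbb E[D_i\mid x_i]$ lie in $[0,1]$. Their mean is $(1-o(1))\mathbb P(\mathcal G)$. Tuples that meet only in $i$ have independent weights given $x_i$, so
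$$\sum_i\mathbb E(D_i-\bar D_i)^2\le j\,\mathbb EQ=o(n).$$
Hence $\sum_i|D_i-\bar D_i|=o_{\mathbb P}(n)$. The total weight $\frac1j\sum_iD_i$ is therefore at least $(1-\varepsilon)n/j-o_{\mathbb P}(n)$.

Take $\vartheta$ from Theorem C.1 with $\varepsilon/2$ in place of $\varepsilon$. We make three changes, with $D_i$ and $D_{il}$ always computed from the original weights.

- Divide $\omega(e)$ by $\max\{1,\max_{i\in e}D_i\}$. The weight lost is at most $\sum_i(D_i-1)_+=o_{\mathbb P}(n)$.
- Delete tuples that contain a pair with $D_{il}>\vartheta$. The loss is at most $\vartheta^{-1}\sum_{i<l}D_{il}^2\le j^2Q/\vartheta=o_{\mathbb P}(n)$.
- Delete tuples whose wedge contains another input. The other inputs are independent of $(x_e,\Gamma_e)$, so the expected loss is at most $(n/j)\cdot n\,\mathbb E\,\mathcal P(\Gamma\mathbb W)=o(n)$.

Merge the remaining tuples that have the same underlying set, adding their weights, and apply Theorem C.1. ∎

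## Appendix D: Proof of the Activation Law

### D.1 Proof of Theorem 3.3

Fix $q\ge2$ and a small $\varepsilon>0$, and take the objects of Lemma B.1. Let $\rho$ be the density of $\mathcal P$ and $\varepsilon'=\varepsilon/(2j)$. Choose $M$ so that
$$\Omega=\{x:\|x\|\le M,\ 1/M\le\rho(x)\le M\}$$
has mass at least $1-\varepsilon'$.

Hyperplanes have mass zero, so $\Pi(u,x)=\mathbb P(u^\top(X-x)\ge0)$ is continuous on $\mathbb S^{d-1}\times\mathbb R^d$. Therefore $\Pi$ and the depth are uniformly continuous on compact sets. Using a finite net of directions, choose a measurable map $x\mapsto O(x)$ into a finite set of orthogonal matrices whose last column $u(x)$ satisfies
$$\Pi(u(x),x)\le\mathrm{depth}(x,\mathcal P)+\varepsilon\qquad(x\in\Omega).\tag{10}$$

**The random tuple.** Let $\delta>0$ be small and independent of $n$, and let $\tau=n^{-1-1/j}$. Draw independently:

- a center $X_0\sim\mathcal P(\cdot\mid\Omega)$;
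- an offset and slope $(W_0,W)$, uniform on $[-\delta,\delta]\times[-\delta,\delta]^{d-1}$;
- points $\zeta_a=(z_a,t_a)$, uniform on $\zeta_a^*+[-\gamma,\gamma]^d$.

Set
$$\Gamma(z,t)=X_0+\delta\,O(X_0)\big(z,\ W_0+W^\top z+\tau t\big),\qquad Y_a=\Gamma\zeta_a .$$
Then $\|Y_a-X_0\|\le C\delta$, with $C$ independent of $\delta$. Given $X_0$, we use the coordinates $(z,t')=O(X_0)^\top(x-X_0)/\delta$. We now check the conditions of Lemma C.2.

**Condition (i).** Let $\rho_a$ be the density of $Y_a$. Given the value of $O(X_0)$, the shift $Y_a-X_0$ is independent of $X_0$. Translation is continuous in $L^1$ and $O$ takes finitely many values. So for small $\delta$, uniformly in $n$,
$$\big\|\rho_a-\rho\mathbf 1_\Omega/\mathcal P(\Omega)\big\|_1\le\varepsilon'.$$
Accept $Y_a$ with probability $\min\{1,(\rho\mathbf 1_\Omega/\rho_a)(Y_a)\}$, and let $\mathcal G$ be the event that all $j$ points are accepted. Each rejection has probability $\int(\rho_a-\rho\mathbf 1_\Omega)_+\le2\varepsilon'$. Thus $\mathbb P(\mathcal G)\ge1-\varepsilon$, and (i) holds.

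**Condition (ii).** Here constants may depend on $\delta$ and $M$. Condition on $X_0$. The $z_a$ have a bounded joint density, and we condition on them too. The remaining coordinates of the points $Y_a$ are
$$t_a'=W_0+W^\top z_a+\tau t_a .$$
Pick distinct $a,b\in A$. Since $\|z_a-z_b\|_\infty\ge\gamma$, the variable $W^\top(z_a-z_b)$ has a bounded density. So does $W_0$, which is independent of $W$. Hence $(t_a',t_b')$ has a bounded joint density.

Given also $W_0,W,t_a,t_b$, the other $t'$-coordinates are independent, each with density at most $C/\tau$. So $(Y_a)_{a\in A}$ has Lebesgue density at most
$$C\tau^{-(|A|-2)}\le Cn^{|A|-1-2/j}.$$
On $\mathcal G$, every point has $\rho(Y_a)\ge1/M$. This gives (ii).

**Condition (iii).** A fixed point with coordinates $(z,t')$ lies in $\Gamma\mathbb W$ exactly when
$$|t'-W_0-W^\top z|\le C_0\tau(1+\|z\|).$$
The density of $W_0+W^\top z$ is at most $1/(2\delta\max\{1,\|z\|_\infty\})$. The event therefore has probability at most $C\tau=o(1/n)$, uniformly in the point.

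**The network.** W.h.p., Lemma C.2 provides disjoint tuples, with frames of the above form, that cover all but $2\varepsilon n$ inputs. They do not depend on $y$. For each tuple, the network $G\circ\Gamma^{-1}$ from Lemma B.1 fits its labels and vanishes at all other inputs.

For each uncovered input, add a narrow three-neuron hat function along a direction in which all inputs have distinct projections. The sum of these networks interpolates $y$.

A block neuron fires on the half-space $\{t'>W_0+W^\top z+\tau\psi_i(z)\}$. Its inner unit normal is within $C(\delta+\tau)$ of $u(X_0)$, and its boundary passes within $C\delta$ of $X_0$, with $C$ independent of $\delta$. Take $\delta$ small and $n$ large. By (10) and uniform continuity, this half-space has mass at most $\mathrm{depth}(x_l,\mathcal P)+3\varepsilon$ for every input $x_l$ of the tuple. Averaging over each tuple gives
$$\mathsf A^\star\le\frac{2q+3}{2q(d+1)-2}\sum_{i=1}^n\big(\mathrm{depth}(x_i,\mathcal P)+3\varepsilon+\Delta_n\big)+6\varepsilon n .$$
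Since $q$ and $\varepsilon$ are arbitrary, the law of large numbers yields the upper bound in (4), for all $y$ at once. The lower bound follows from Theorem 3.1(b) and (2).

**The profile.** By Theorem 3.1(b), $\frac{d+1}nN_\theta-\Psi_{\mathcal X}\ge-1/n$ pointwise. Hence
$$\int_0^1\Big|\frac{d+1}nN_\theta-\Psi_{\mathcal X}\Big|\le\frac{d+1}n\big(\mathsf A(\theta)-\mathsf A^\star\big)+\Big(\frac{d+1}n\mathsf A^\star-\int_0^1\Psi_{\mathcal X}\Big)+\frac2n .$$
The middle term tends to zero by (2) and (4). One more use of (2) gives (5). ∎

### D.2 Proof of Corollary 3.4

Because the sum is direct, any linear functional on $V_r$ extends to one on $\mathbb R^d$ that vanishes on the other subspaces. For $0\ne x\in V_r$, extend $x'\mapsto x^\top x'$ in this way. The resulting half-space through $x$ has mass $\pi_r\,\mathrm{depth}(x,\mathcal P_r)$, and no half-space through $x$ has less. With (7), this gives $1/\mathsf S_{\mathrm{DQ}}(\mathcal P)=2^{-m-1}\sum_r\pi_r^2$.

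Let $n_r$ be the number of inputs in $V_r$, and let $\mathsf A_{(r)}^\star$ be the optimal activity for these inputs alone, viewed in $\mathbb R^m$. We have $n_r/n\to\pi_r$. By Theorem 3.3 and (7), it suffices to show
$$n\mathsf A^\star=(1+o_{\mathbb P}(1))\sum_rn_r\mathsf A_{(r)}^\star .$$
The lower bound follows by restricting an interpolant to each $V_r$.

For the upper bound, take an optimal network on $V_r$. A neuron with $b_k<0$ has rate $p_k\ge\frac12-o_{\mathbb P}(1)$ on these inputs, uniformly in $k$. Reverse it using $\phi(z)=\phi(-z)+z$. Its new bias is positive, and its new rate is at most $1-p_k\le(1+o_{\mathbb P}(1))p_k$.

This leaves an affine remainder, in which we include $\beta$. Its linear part takes two neurons with zero bias. Its constant part takes four neurons with nonnegative bias: for generic $u$ and small $b>0$,
$$\phi(u^\top x)-\phi(u^\top x-b)+\phi(-u^\top x)-\phi(-u^\top x-b)=b$$
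at all inputs in $V_r$. Now extend each weight vector as above. All biases are nonnegative, so these neurons never fire on the other subspaces. Summing the $J$ networks proves the upper bound. ∎

## Appendix E: Flat Interpolation on the Sphere

We prove Theorem 3.5. Let $\mathcal P$ be uniform on $\mathbb S^{d-1}$. Under $\mathcal P$, a coordinate $H$ has density proportional to $(1-H^2)^{(d-3)/2}$. Fix $q$, take the objects of Lemma B.1, and set
$$\delta^{d-1}=\frac{\log n}{n},\qquad\tau=(\log n)^{-1-1/j}.$$

**The random tuple.** Draw independently a Haar orthogonal matrix $O$, a height $H$ uniform on $[1-2\delta^2,1-\delta^2]$, numbers $t_a$ uniform on $[t_a^*-\gamma,t_a^*+\gamma]$, and directions $U_a$ uniform on $\{U\in\mathbb S^{d-2}:\|U-z_a^*\|_\infty\le\gamma/2\}$. Put
$$H_a=H+\delta^2\tau t_a,\qquad r=\sqrt{1-H^2},\qquad r_a=\sqrt{1-H_a^2},$$
$$\Gamma(z,t)=O\big(rz,\ H+\delta^2\tau t\big),\qquad Y_a=O(r_aU_a,\ H_a).$$
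We have $r\asymp\delta$ and $|r_a/r-1|\le C\tau$. So $\|\Gamma^{-1}Y_a-\zeta_a^*\|_\infty\le\gamma$ for large $n$. Each $Y_a$ has law $\mathcal P$, which gives condition (i) of Lemma C.2 with $\mathcal G$ the sure event.

**Condition (ii).** For $a\ne b$, we have $Y_a^\top Y_b=H_aH_b+r_ar_bU_a^\top U_b$. With the other variables fixed, its derivative in $H$ is
$$H_a+H_b-U_a^\top U_b\Big(H_a\frac{r_b}{r_a}+H_b\frac{r_a}{r_b}\Big)=2(1-U_a^\top U_b)+o(1)\ge c .$$
So $Y_a^\top Y_b$ has density at most $C\delta^{-2}$. Also $1-Y_a^\top Y_b\asymp\delta^2$, and in this range the inner product of two independent uniform points has density of order $\delta^{d-3}$. By orthogonal invariance, $(Y_a,Y_b)$ has density at most $C\delta^{1-d}$ with respect to $\mathcal P^{\otimes2}$.

Given $(O,H)$, the points are independent, each with density at most $C\delta^{1-d}/\tau$ with respect to $\mathcal P$. The density of $(Y_a)_{a\in A}$ is therefore at most
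$$C\delta^{(1-d)(|A|-1)}\tau^{-(|A|-2)}\le Cn^{|A|-1}(\log n)^{-2/j}.$$

**Condition (iii).** Let $x=O(x',x_d)=\Gamma(z,t)$ be a point of the sphere with $t\ge-C_0(1+\|z\|)$. Then
$$\tfrac12\|x'\|^2\le1-x_d\le2\delta^2+C\tau\delta(\delta+\|x'\|).$$
This forces
$$1-x_d\le C\delta^2,\qquad\|z\|\le C,\qquad|t|\le C/\tau .\tag{11}$$
In particular, $\Gamma\mathbb W$ meets the sphere inside the band $|x_d-H|\le C\delta^2\tau$. Its mass is at most $C\delta^{d-1}\tau=o(1/n)$.

**The network.** Apply Lemma C.2 with a small parameter $\varepsilon'$, and use one block for each tuple. For each uncovered input with a nonzero label, use one cap neuron that fires at that input only, as in Liang et al. (2025b). The sum interpolates, and no input lies on an activation boundary. Its width is at most $(2q+3)n/j+2\varepsilon'n$, which meets the claimed bound for large $q$ and small $\varepsilon'$. Rescale each neuron so that $|v_k|=1$.

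By (11), a block neuron fires only within distance $C\delta$ of its tuple, and its pre-activation at such inputs is at most $C/\tau$. A Chernoff bound over a $\delta$-net shows that w.h.p. every ball of radius $C\delta$ contains $O(\log n)$ inputs. Thus each neuron fires at $O(\log n)$ inputs. Since the tuples are disjoint, each input also fires $O(\log n)$ neurons.

Let $\alpha_{ki}=w_k^\top x_i-b_k$. The nonzero eigenvalues of (6) are those of $(\mathbf 1\mathbf 1^\top+B)/n$, where
$$B_{il}=\sum_k\mathbf 1\{\alpha_{ki}>0,\ \alpha_{kl}>0\}\big(1+x_i^\top x_l+\alpha_{ki}\alpha_{kl}\big).$$
The symmetric matrix $B$ has absolute row sums at most $C(\log n)^2\tau^{-2}=C(\log n)^{4+2/j}$. Since $j>2$, we get $\lambda_{\max}(\nabla^2\mathcal L)\le1+(\log n)^5/n$ for large $n$. ∎

## Appendix F: Proof of Theorem 3.6

### F.1 Lower Bound

Let $B_0$ be a ball on which the density is bounded below. Write $n(U)$ for the number of inputs in $U$, and $|U|$ for its volume. The relative Vapnik–Chervonenkis inequalities (see Boucheron et al., 2005) give, for any class of finite VC dimension, w.h.p. and uniformly over the class,
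$$\tfrac12n\mathcal P(U)-C\log n\le n(U)\le2n\mathcal P(U)+C\log n .$$
Apply this to ellipsoids. By John's theorem, a convex body contains an ellipsoid whose $d$-fold concentric dilate contains the body. Hence, w.h.p.,
$$cn|U|-C\log n\le n(U)\le C(n|U|+\log n)\quad\text{for all convex }U\subset B_0.\tag{12}$$

**One layer.** Fix an interpolant. Suppose that $U\subset B_0$ is convex, that $n(U)\ge(\log n)^2$, and that the pre-activations of layer $l$ are affine on $U$. Suppose also that the inputs in $U$ fire at most $s$ hidden neurons on average, where $s\ge1$.

Let $E\subset U$ be the interior of the John ellipsoid, and let $E'$ be its concentric copy of half the size. By (12), $n(E')\ge c\,n(U)$. A half-space that meets $E'$ contains a fixed fraction of the volume of $E$. By (12) again, it contains at least $c\,n(U)$ inputs of $U$. So at most $s/c$ neurons of layer $l$ fire anywhere in $E'$.

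If $l<L$, the firing patterns of these neurons divide $E'$ into at most $Cs^d$ convex cells. On each cell, the pre-activations of layer $l+1$ are affine. The average activity in $E'$ is at most $s/c$, so cells with average activity above $2s/c$ hold at most half of the inputs in $E'$. Some cell $U'$ therefore has average activity at most $2s/c$ and
$$n(U')\ge c'\,n(U)/s^d .$$

If $l=L$, the network agrees on $E'$ with a two-layer network of width at most $s/c$. Then (1) gives $n(U)\le Cs$.

**Iteration.** Let $a$ be the larger of $1$ and the activity. We may assume $a\le n^{1/(1+d(L-1))}$. Start with $l=1$ and $U=B_0$, which holds at least $cn$ inputs and has average activity at most $Ca$. Apply the step above $L$ times. Every set encountered holds at least $cn/a^{d(L-1)}$ inputs, which exceeds $(\log n)^2$ for large $n$. The last step gives $cn/a^{d(L-1)}\le Ca$, as required.

### F.2 Upper Bound

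After an affine change of variables, the support lies in $(0,1)^d$. Let $s=\lceil n^{1/(1+d(L-1))}\rceil$, and call the cubes of the grid of side $s^{-l}$ *level-$l$ cubes*. Almost surely, no input lies on a grid hyperplane.

We maintain the following invariant for $0\le l\le L-1$. On the inputs, affine combinations of the outputs of layer $l$ can compute:

- each coordinate $x^{(r)}$;
- for each level-$l$ cube $Q$, a function $\chi_Q$ that is $0$ in $Q$ and at least $1$ outside $Q$.

For the input layer $l=0$, take $\chi_Q=0$. Given the invariant, any neuron $\phi(\ell(x))$ with $\ell$ affine can be *gated* to $Q$ in the next layer. Indeed, for large $\Lambda$, the neuron $\phi(\ell-\Lambda\chi_Q)$ has the same output at inputs in $Q$ and fires at no other input.

To pass from $l$ to $l+1$, first copy the coordinates with $d$ neurons. Next, for each $Q$, each coordinate $r$ and each of the $s+1$ finer grid values $b$ in $Q$, gate to $Q$ the two neurons of
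$$\phi\big(\Lambda'(x^{(r)}-b)+1\big)-\phi\big(\Lambda'(x^{(r)}-b)\big).$$
For large $\Lambda'$, this computes $\mathbf 1_Q\mathbf 1\{x^{(r)}>b\}$ on the inputs. For a subcube $Q'=\prod_rI_r$ of $Q$, set
$$\chi_{Q'}=d-\sum_r\mathbf 1_Q\mathbf 1\{x^{(r)}\in I_r\}.$$
The invariant is restored, and each input fires at most $2d(s+1)+d$ neurons in this layer.

A level-$(L-1)$ cube has mass at most $Cs/n$. By a Chernoff bound and a union bound, w.h.p. each such cube holds at most $C's$ inputs. In layer $L$, gate to each cube the interpolant of its inputs given by Theorem 3.1(a), and sum the outputs. The network interpolates, and every input fires $O(s)$ neurons in total. ∎
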